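# The least bias of a convergent target network in $Q$-learning with linear function approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled $Q$-learning converges with arbitrary linear features because its target network shrinks the values it receives. We determine how much shrinkage is necessary. Suppose that the data come from a policy that plays every action with probability at least $\varepsilon$. We consider all algorithms that process the bootstrapped targets linearly, with any auxiliary features, preconditioners and number of networks, and with up to $\exp(K^{c/\log\log K})$ parameters for $K$ features. The least worst-case bias compatible with convergence is exactly $\max\{0,1-\sqrt\varepsilon/\gamma\}$. Coupled $Q$-learning comes arbitrarily close to this value once its features are normalized with respect to the sampling distribution. Below it, for suitable tile-coding features, the mean dynamics of every such algorithm diverge on some problem with zero rewards. A local version holds for differentiable architectures, including DQN.

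## 1 Introduction

This paper studies the price of making $Q$-learning converge. With linear function approximation, the standard algorithm can diverge [2, 17]. Carvalho, Melo and Santos [5] restored convergence with *coupled $Q$-learning* (CQL), in which the target network tracks a transformed copy of the main network. The transformation multiplies values by a factor $\sigma$, and their error bound contains a term $\xi_\sigma$ that remains even when the features represent $Q^*$ exactly. They close by asking for a normalization adapted to the sampling distribution that would bring the limit nearer to $Q^*$.

Other remedies have a similar cost. Ridge regularization moves the fixed point [12, 20], sometimes to a useless one [14]. Non-expansive architectures [11, 18] do not, in general, reproduce the span of prescribed features. Truncation gives an error governed by the Bellman closure of the features [7]. Multi-step maximization reduces the bias, but uses a simulator [6].

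The negative results closest to ours concern particular algorithms. Chen, Clarke and Maguluri [7] observed that CQL in effect lowers the discount factor, and that an ordinary target network does not prevent divergence; see also [9]. Gordon [11] showed how an approximator that expands distances can be made to diverge by choosing the dynamics freely. There are also information-theoretic lower bounds, which use data that miss relevant states [1].

These results leave room for a better target network. Its designer may know the features and the sampling distribution, and may use many more parameters than features. In particular, any small counterexample can simply be tabulated. The data may also come from the uniformly random policy. We show that these advantages do not reduce the worst-case bias:

- We identify the least bias of a convergent algorithm, and show that a renormalized CQL is optimal among algorithms with up to $\exp(K^{c/\log\log K})$ parameters. For methods that shrink all features equally, the effective discount factor cannot exceed $\sqrt\varepsilon$. With two actions, this is a horizon of at most $3.42$ steps, however close $\gamma$ is to $1$.
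- We show that no post-processing of the limit removes the error, and that differentiable nonlinear networks face the same obstruction locally.

The proof bounds the rank of an operator that nearly fixes the features. It is related to the uniform approximation property of $L_p$ [16], for which exponential lower bounds were obtained at $p=1$ [10] and superpolynomial ones at $1<p<\infty$, $p\ne2$ [4]. We borrow translation-invariant examples from Bourgain [4] and the comparison of successive normalized traces from Enflo [8]. The estimate we need is proved in full.

**Notation:** We write $\mathbf 1_S$ for the indicator of $S$, $\|\cdot\|_\infty$ for the maximum norm, and $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. Logarithms are natural.

## 2 Background

We consider finite Markov decision problems (MDPs) $(\mathcal X,\mathcal A,\mathbf P,R,\gamma)$ with bounded rewards. A row of $\mathbf P$ may sum to less than one, the remaining probability ending the episode. The function $Q^*$ is the fixed point of

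$$(\mathsf HQ)(x,a)=R(x,a)+\gamma\sum_{x'}\mathbf P(x'\mid x,a)\max_{a'}Q(x',a').$$

Given a feature vector $\phi$ and a sampling distribution $\mu$, let $\Phi$ be the span of the features and $\Sigma_\mu=\mathbb E_\mu[\phi\phi^T]$. Let $\mathrm{Proj}_\Phi$ be the orthogonal projection onto $\Phi$ in $L_2(\mu)$.

### 2.1 $Q$-learning with a target network

An *algorithm of size $m$* keeps all its parameters in a vector $\theta\in\mathbb R^m$, which determines a target network $Q_\theta$. It performs the update

$$\theta_{t+1}=\theta_t+\alpha_t\big(f(\theta_t,x_t,a_t)+g(\theta_t,x_t,a_t)\,y_t\big),\qquad y_t=r_t+\gamma\max_{a'}Q_{\theta_t}(x_t',a'),$$

with $y_t=r_t$ at the end of an episode. The maps $f$, $g$ and $\theta\mapsto Q_\theta$ may depend in any way on $\mathcal X,\mathcal A,\phi,\mu$ and $\gamma$. They do not depend on $\mathbf P$ or $R$. The mean dynamics are given by the o.d.e.

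$$\dot\theta=F(\theta,\mathsf HQ_\theta),\qquad F(\theta,h)=\mathbb E_\mu[f(\theta,x,a)+g(\theta,x,a)h(x,a)].\tag{1}$$

The algorithm is *linear* if $F(\theta,h)=Bh-M\theta$ and $Q_\theta=J\theta$ for matrices $B,M,J$, with $M$ invertible. If the targets are frozen at $h$, its target network is at rest at $Th$, where $T=JM^{-1}B$. Its *bias* is

$$b(T)=\max_{h\in\Phi,\ \|h\|_\infty\le1}\ \max_x\Big[\max_ah(x,a)-\max_a(Th)(x,a)\Big].$$

This measures how far the target network underestimates values that the features represent exactly. It is at most the operator norm of $T-I$ on $(\Phi,\|\cdot\|_\infty)$.

Standard and ridge-regularized $Q$-learning, Polyak target networks and averagers are all linear in this sense. So is CQL. With step-size ratio $\eta>0$ and $Q_u=\phi^Tu$, its o.d.e. is

$$\dot u=\eta(\Sigma_\mu v-u),\qquad \dot v=\mathbb E_\mu[\phi\,\mathsf HQ_u]-\Sigma_\mu v.\tag{2}$$

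The slow o.d.e. of the two time-scale version is also linear, with the same $T$. If $\Sigma_\mu=\sigma I$ with $\sigma\le1$, then $T=\sigma\,\mathrm{Proj}_\Phi$ and the bias is $1-\sigma$. At equilibrium, $\phi^Tv$ solves the projected Bellman equation with discount factor $\sigma\gamma$. The condition $\|\phi(x,a)\|_2\le1$ in [5] forces $\sigma\le1/K$.

## 3 The least bias

We work under one assumption on the data.

**(I)** Transitions are sampled independently, with $(x_t,a_t)\sim\mu$. Here $\mu$ is a stationary distribution, or the normalized expected number of visits per episode, of a policy that selects every action with probability at least $\varepsilon$ in every state.

Writing $\mu(x)=\sum_a\mu(x,a)$, this implies

$$\mu(x,a)\ge\varepsilon\mu(x),\qquad\sum_{x,a}\mu(x,a)\mathbf P(x'\mid x,a)\le\mu(x').\tag{3}$$

### 3.1 Divergence analysis

**Theorem 1.** *Let $|\mathcal A|\ge2$, $0<\varepsilon\le1/|\mathcal A|$ and $\gamma,\sigma\in(0,1)$, with $\sigma\gamma>\sqrt\varepsilon$. There is $c>0$ such that, for all sufficiently large $K$, there are a state space, a distribution $\mu$ and at most $K$ features with the following property. For every linear algorithm with bias less than $1-\sigma$ and size*

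$$m\le\exp\big(K^{c/\log\log K}\big),\tag{4}$$

*there is an MDP with zero rewards, satisfying (I) with this $\mu$, in which (1) has a solution $\theta(t)=e^{st}\theta_0$ with $s>0$ and $Q_{\theta_0}\ne0$.*

The features and $\mu$ are fixed before the algorithm, and only the transitions are chosen afterwards. The value $\varepsilon=1/|\mathcal A|$ corresponds to the uniformly random policy. The bound (4) exceeds every quasi-polynomial function of $K$.

As in the classical counterexamples, $Q^*=0$ belongs to $\Phi$, and $\theta_0$ can be arbitrarily small. Euler steps along (1) give $\prod_t(1+s\alpha_t)\theta_0$, which diverges whenever $\sum_t\alpha_t=\infty$.

#### 3.1.1 Proof of Theorem 1

The state space has two parts. On a large part, overlapping tilings force every small target network to amplify some signal on a rare set. Chains of tabular states, which we call relays, then feed this signal back to its source.

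**Parameters.** Put $\lambda=\sigma\gamma$ and define $p$ by $\lambda^p=\varepsilon$. Our hypothesis says that $p>2$. Let

$$D=\Big\lceil\frac{2p}{p-2}\Big\rceil,\quad L=\frac4{\gamma\lambda(1-\lambda)},\quad n=\Big\lfloor\frac{\log K}{3D\log\log K}\Big\rfloor,\quad c=\frac1{4D^2}.$$

Let $q$ be the least power of two with $q\ge34Ln/\sigma$. Put $N=q^{D^2}$ and $W=\lceil3LN^3\rceil$, and let $k$ be the largest integer with $\varepsilon^k\ge1/N$. Then $k+1\le N$.

Define $d_0=D^2$ and $d_j=D\lfloor d_{j-1}/(D-1)\rfloor$. We have

$$d_j-D(D-1)\ge\tfrac D{D-1}\big(d_{j-1}-D(D-1)\big).$$

Since $D\ge3$, it follows that

$$d_n\ge3+e^{n/D}.\tag{5}$$

**States.** The state space consists of:

- the vector space $\mathcal G=\mathbb F_q^{d_n}$, each point having weight $\omega(x)=1/|\mathcal G|$;
- layers $\mathcal Z_1,\dots,\mathcal Z_k$ of $W$ relays each, a relay in $\mathcal Z_i$ having weight $\varepsilon^i$;
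- a state $o$ of weight $1/|\mathcal G|$, used only in Section 3.3.

The behavior policy $\pi$ selects action $1$ with probability $\varepsilon$ and divides the rest equally. Let $\mu(x,a)$ be proportional to $\omega(x)\pi(a)$.

Call a substochastic matrix $P$ on $\mathcal X$ *admissible* if $\varepsilon\,\omega P\le\omega$. It defines an MDP in which action $1$ follows $P$ and all other actions end the episode. This MDP satisfies (I). Indeed, start episodes from the distribution proportional to $\omega-\varepsilon\,\omega P$. The expected visits to states are then proportional to $(\omega-\varepsilon\,\omega P)(I-\varepsilon P)^{-1}=\omega$.

**Features.** For each line $\mathcal L$ through the origin of $\mathbb F_q^D$, fix a $(D-1)\times D$ matrix $A_{\mathcal L}$ with kernel $\mathcal L$. There are between $q^{D-1}$ and $q^D$ such lines.

View $z\in\mathbb F_q^{d_j}$ as a matrix with $D$ rows. The matrix $A_{\mathcal L}z$ has at most $d_{j-1}$ entries, so padding with zeros gives a linear map $\mathbb F_q^{d_j}\to\mathbb F_q^{d_{j-1}}$. Composing one such map for each $j=n,\dots,1$ gives a *tiling* $\tau:\mathcal G\to\mathbb F_q^{D^2}$. Its nonempty fibers are its *tiles*.

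Let $E$ be spanned by the indicators of all tiles of all tilings, of all relays, and of $o$. For $h:\mathcal X\to\mathbb R$, let $\hat h(x,1)=h(x)$ and $\hat h(x,a)=0$ for $a\ne1$. The features are any basis of $\Phi=\{\hat h:h\in E\}$. For large $K$ we have $q\le(\log K)^2$, and hence

$$\dim\Phi\le Nq^{Dn}+kW+1\le q^{Dn+5D^2}\le K,\qquad e^{n/D}\ge K^{c/\log\log K}.\tag{6}$$

**Loops.** A matrix $U$ on $\mathcal X$ *has a loop* if $\gamma PUh\ge h$ for some admissible $P$ and some nonzero $h\ge0$. The following is the main step, and is proved in the supplementary material.

**Proposition 1.** *Suppose that*

$$\|Uh-h\|_\infty\le(1-\sigma)\|h\|_\infty\quad\text{for all }h\in E.\tag{7}$$

*If $U$ has no loop, its rank is at least $q^{\exp(n/D)}$.*

**Divergence.** Let $T_s=J(sI+M)^{-1}B$. By continuity, there is $s>0$ with $b(T_s)\le1-\sigma$. For every state $x$ and every $h$ in the unit ball of $E$,

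$$\max_a(T_s\hat h)(x,a)-h(x)\ge-(1-\sigma).$$

By the minimax theorem, the maximum can be replaced by an average under a distribution $\rho_x$ on $\mathcal A$ that does not depend on $h$. Define

$$(Uh)(x)=\sum_a\rho_x(a)(T_s\hat h)(x,a).$$

Applying the inequality to $h$ and $-h$ gives (7). The matrix $U$ factors through $\mathbb R^m$. By (4), (6) and Proposition 1, it has a loop, say $\gamma P_0Uh\ge h$.

Let $V(x)=\max_a(T_s\hat h)(x,a)$. Since $V\ge Uh$, we have $\gamma P_0V\ge h\ge0$. Multiplying each row of $P_0$ by a suitable number in $[0,1]$ gives an admissible $P$ with $\gamma PV=h$.

Take the MDP defined by $P$, with zero rewards, and let $\theta_0=(sI+M)^{-1}B\hat h$. Then $Q_{\theta_0}=T_s\hat h$ and $\mathsf HQ_{\theta_0}=\hat h\ne0$. Therefore

$$F(\theta_0,\mathsf HQ_{\theta_0})=B\hat h-M\theta_0=s\theta_0.$$

With zero rewards, the right-hand side of (1) is positively homogeneous, so $e^{st}\theta_0$ is a solution. ∎

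### 3.2 Convergence analysis

The threshold in Theorem 1 is exact. To see this, we drop the pointwise normalization of [5] and use only one that depends on $\mu$.

**Theorem 2.** *Assume (I), and let $\Sigma_\mu=\sigma I$, with $0<\sigma\le1$ and $\sigma\gamma<\sqrt\varepsilon$. For every $\eta>0$, the o.d.e. (2) has a globally exponentially stable equilibrium. If $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, CQL with step sizes $\eta\alpha_t$ and $\alpha_t$ converges to it with probability 1.*

Any features with nonsingular $\Sigma_\mu$ can be normalized in this way without changing $\Phi$. Thus $2K$ parameters achieve every bias in $(1-\sqrt\varepsilon/\gamma,1)$ when $\gamma\ge\sqrt\varepsilon$, and zero bias when $\gamma<\sqrt\varepsilon$. This is the easy direction: the $L_2(\mu)$ estimate behind it is the familiar one underlying the condition of Melo, Meyn and Ribeiro [15].

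#### 3.2.1 Proof of Theorem 2

Jensen's inequality and (3) give

$$\|\mathsf HQ-\mathsf HQ'\|_\mu^2\le\gamma^2\sum_x\mu(x)\max_a|Q(x,a)-Q'(x,a)|^2\le\frac{\gamma^2}\varepsilon\|Q-Q'\|_\mu^2.$$

Also $\|Q_u\|_\mu=\sqrt\sigma\|u\|_2$ and $\|\mathbb E_\mu[\phi h]\|_2\le\sqrt\sigma\|h\|_\mu$. Hence $u\mapsto\mathbb E_\mu[\phi\,\mathsf HQ_u]$ is a contraction with modulus $\varrho=\sigma\gamma/\sqrt\varepsilon$. Let $u^*$ be its fixed point, $\tilde u=u-u^*$ and $\tilde v=\sigma v-u^*$. Along (2),

$$\frac d{dt}\Big(\frac{\|\tilde u\|^2}{2\eta}+\frac{\|\tilde v\|^2}{2\sigma}\Big)\le-\|\tilde u\|^2-\|\tilde v\|^2+(1+\varrho)\|\tilde u\|\|\tilde v\|\le-\frac{1-\varrho}2\big(\|\tilde u\|^2+\|\tilde v\|^2\big).$$

This proves stability.

For the stated step sizes, Borkar and Meyn [3] prove almost sure convergence under three conditions. The mean field must be Lipschitz with a globally asymptotically stable equilibrium. Its scaling limit at infinity must have the origin as such an equilibrium. The noise must be a martingale difference with conditional second moment $O(1+\|\theta_t\|^2)$.

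We have verified the first condition. The scaling limit is (2) with zero rewards, which gives the second. The third follows from independent sampling and bounded features and rewards. ∎

Some restriction on size is necessary in Theorem 1, by a classical construction [16].

**Proposition 2.** *If $\mu>0$ and $\dim\Phi=K$, there is a linear algorithm with zero bias and size at most $K+(5K/(1-\gamma))^K$ whose o.d.e. is globally stable in every MDP.*

*Proof.* By Auerbach's lemma and the Hahn–Banach theorem, $\Phi$ has a basis $e_i$ with biorthogonal functionals $e_i^*$ on $\mathbb R^{\mathcal X\times\mathcal A}$, all of norm one with respect to $\|\cdot\|_\infty$. Partition $\mathcal X\times\mathcal A$ into at most $(5K/(1-\gamma))^K$ cells on which each $e_i$ varies by at most $(1-\gamma)/(2K)$. Let $\Pi$ average over cells, and put

$$Th=\Pi h+\sum_ie_i^*(h)(e_i-\Pi e_i).$$

Then $T$ fixes $\Phi$ and $\|T\|_\infty\le1+(1-\gamma)/2$. So $T\mathsf H$ is a contraction, and $\dot Q=T\mathsf HQ-Q$ is globally stable on the range of $T$. This is (1) with $f=-Q$ and $g=T\mathbf 1_{(x,a)}/\mu(x,a)$. ∎

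### 3.3 Performance analysis

One might hope that the main network, or some other function of the parameters, could correct the bias of the target network. It cannot.

**Corollary 1.** *In the setting of Theorem 1, consider a linear algorithm satisfying (4) that has a globally asymptotically stable equilibrium $\theta^*$ in every MDP satisfying (I) with this $\mu$. Let $\widehat Q(\theta^*)$ be any output computed from it. For one of these MDPs, $|R|\le3$ and $Q^*\in\Phi$, yet*

$$\|Q^*-\widehat Q(\theta^*)\|_\infty\ge\gamma(1-\sigma)/2.$$

*Proof.* By Theorem 1, there are $h\in\Phi$ with $\|h\|_\infty\le1$ and a state $x$ such that

$$\Delta:=\max_ah(x,a)-\max_a(Th)(x,a)\ge1-\sigma.$$

In the first MDP, every action ends the episode and $R=h$, so $Q^*=h$. The second differs only at $(o,1)$. This pair leads to $x$ with probability $\vartheta=(1-\sigma)/\Delta$ and has reward $h(o,1)-\gamma\vartheta\max_a(Th)(x,a)$. The transition is admissible because $o$ has the least weight. The reward is at most $1+\vartheta(1+\Delta)\le3$ in absolute value.

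Both MDPs have $\mathsf HTh=h$, and hence the same equilibrium $M^{-1}Bh$. In the second, $\mathsf Hh=h+\gamma(1-\sigma)\mathbf 1_{(o,1)}\ge h$, so $Q^*\ge\mathsf Hh$ by monotonicity. There $Q^*$ agrees with $h$ away from $(o,1)$, and so lies in $\Phi$. The two optimal value functions differ by at least $\gamma(1-\sigma)$, while the output is the same. ∎

## 4 Nonlinear architectures

The same counterexample applies to differentiable algorithms. Suppose that $F(\bar\theta,\bar h)=0$, and that $F$ and $\theta\mapsto Q_\theta$ are continuously differentiable near this point. Evaluate there

$$M=-\partial_\theta F,\qquad B=\partial_hF,\qquad J=\partial_\theta Q_\theta.$$

The matrix $M$ may now be singular. Put $T_s=J(sI+M)^{-1}B$ whenever the inverse exists.

**Theorem 3.** *In the setting of Theorem 1, suppose that (4) holds and that action $1$ is the only maximizer of $Q_{\bar\theta}(x,\cdot)$ for every $x$. Suppose also that, for some $s>0$,*

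$$\|T_sh-h\|_\infty\le(1-\sigma)\|h\|_\infty\quad\text{for all }h\in\Phi.$$

*Then, in some MDP satisfying (I), $\bar\theta$ is an unstable equilibrium of (1), whose Jacobian has the eigenvalue $s$. If $Q_{\bar\theta}=\bar h$, then $Q_{\bar\theta}=Q^*$.*

*Proof.* Apply Proposition 1 to $Uh=(T_s\hat h)(\cdot,1)$. After scaling rows, we get an admissible $P$ and $h\ne0$ with $\gamma PUh=h$. Let $\hat PQ$ equal $PQ(\cdot,1)$ at action $1$ and zero elsewhere. Choose $R=\bar h-\gamma\hat PQ_{\bar\theta}$.

Near $\bar\theta$, we have $\mathsf HQ_\theta=R+\gamma\hat PQ_\theta$. In particular $\mathsf HQ_{\bar\theta}=\bar h$, which shows that $\bar\theta$ is an equilibrium and proves the last claim. The Jacobian is $-M+\gamma B\hat PJ$. The vector $e=(sI+M)^{-1}B\hat h$ satisfies $\gamma\hat PJe=\hat h$. It is therefore nonzero, and the Jacobian maps it to $-Me+B\hat h=se$. ∎

### 4.1 DQN

Consider DQN with squared loss and a Polyak target network:

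$$\dot v=\mathbb E_\mu[\nabla Q_v\,(\mathsf HQ_u-Q_v)],\qquad\dot u=\eta(v-u).$$

Suppose that $Q_{\bar v}(x,a)=\mathbf 1_{\{a=1\}}$, which belongs to $\Phi$, and that the network is twice continuously differentiable near $\bar v$. Suppose also that the range of its Jacobian $G$ at $\bar v$ contains $\Phi$, as happens with a linear skip connection from the features.

At $u=v=\bar v$ and $\bar h=Q_{\bar v}$ the residual vanishes. With $G^*$ the adjoint in $L_2(\mu)$, we get

$$T_s=\frac\eta{s+\eta}\,G(sI+G^*G)^{-1}G^*.$$

As $s\downarrow0$, this tends to the orthogonal projection onto the range of $G$, which fixes $\Phi$. Theorem 3 therefore applies whenever $\gamma>\sqrt\varepsilon$. For any depth and width within (4), and any $\eta$, this exact representation of $Q^*$ is unstable in some MDP.

## 5 Conclusions and future work

We determined how far the factor $\sigma$ of coupled $Q$-learning can be raised in the worst case: to $\min\{1,\sqrt\varepsilon/\gamma\}$. Within the size bound (4), no other linear design has a smaller bias.

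We have not determined the exact size at which the bias can disappear. It lies between $\exp(K^{c/\log\log K})$ and $\exp(O(K\log K))$. Our divergence results concern the mean dynamics, and are local for nonlinear algorithms. They do not cover updates that are non-differentiable at equilibrium, or methods that use the next state other than through a single scalar target, such as Greedy-GQ [13] and value-function tournaments [19].

# Supplementary Material

We prove Proposition 1. Throughout, $U$ satisfies (7) and has no loop. Appendix A bounds the action of $U$ on indicators. Appendix B deduces that its trace on $\mathcal G$ is large, and Appendix C converts this into a bound on the rank.

We write $\langle V\rangle_S$ for the $\omega$-weighted mean of $V$ on a nonempty set $S$. Since $\mathbf 1_{\mathcal G}\in E$, condition (7) gives $U\mathbf 1_{\mathcal G}\ge\sigma$ on $\mathcal G$ and $U\mathbf 1_{\mathcal G}\ge-1$ elsewhere.

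## A Consequences of the absence of loops

**Lemma 1.** *Let $S'$ be nonempty.*

*(a) If $S,S'\subseteq\mathcal X$ and $\varepsilon\,\omega(S)\le\omega(S')$, then $\langle U\mathbf 1_S\rangle_{S'}<1/\gamma\le L$.*

*(b) If $S,S'\subseteq\mathcal G$ and $|S'|\ge|\mathcal G|/N$, then*

$$\langle U\mathbf 1_S\rangle_{S'}\le L\max\{1,|S|/|S'|\}^{1/p}.$$

*Proof.* We may assume that $S$ is nonempty. To *link* $S$ to $S'$ is to set $P(x,y)=\omega(y)/\omega(S')$ for $x\in S$ and $y\in S'$. Links with disjoint sources and disjoint destinations form an admissible matrix, provided that each satisfies $\varepsilon\,\omega(S)\le\omega(S')$. If (a) failed, a single link and $h=\mathbf 1_S$ would form a loop.

For (b), we may assume by (a) that $\varepsilon\,\omega(S)>\omega(S')$. Choose integers $i_0,i_1\ge0$ with

$$\varepsilon^{i_0+1}<\omega(S)\le\varepsilon^{i_0},\qquad\varepsilon^{i_1+1}<\omega(S')\le\varepsilon^{i_1}.$$

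Then $i_0<i_1\le k$. With $\ell=i_1-i_0$, we have $|S|/|S'|\ge\varepsilon^{1-\ell}$, so

$$\lambda^{1-\ell}\le(|S|/|S'|)^{1/p}.\tag{8}$$

Define $c_0=1$ and $c_i=(c_{i-1}+3)/\lambda$. This sequence increases, and $c_i+3/(1-\lambda)$ is multiplied by $1/\lambda$ at each step. Hence

$$c_\ell+1\le\frac{4\lambda^{-\ell}}{1-\lambda}=\gamma L\lambda^{1-\ell}\le LN.\tag{9}$$

We next select relays that interfere little with one another. Call a relay $z$ *bad* if $(U\mathbf 1_{\mathcal G\setminus S})(z)\ge1/\gamma$. Each layer has fewer than $N$ bad relays, since $N$ of them would have total weight at least $1$, contradicting (a). At every other relay,

$$(U\mathbf 1_S)(z)\ge-1-1/\gamma\ge-2/\gamma.$$

Condition (7) gives $U(z,z)\ge\sigma$ for each relay $z$. Applied to a sign vector supported on the relays other than a given state $x$, it also gives

$$\sum_{z\text{ relay},\ z\ne x}|U(x,z)|\le1.$$

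Choose $z_i\in\mathcal Z_{i_0+i}$ independently and uniformly, for $1\le i\le\ell$. Put

$$e_0=\sum_{j=1}^\ell c_j\big\langle|U(\cdot,z_j)|\big\rangle_{S'},\qquad e_i=\sum_{1\le j\le\ell,\ j\ne i}c_j|U(z_i,z_j)|.$$

Each of these has expectation at most $\ell LN/W$. The probability that one of them exceeds $1$, or that some $z_i$ is bad, is at most

$$\frac{(\ell+1)\ell LN+\ell N}W\le\frac{2LN^3}W<1.$$

Fix a choice for which neither happens.

The links $S\to z_1\to\dots\to z_\ell\to S'$ form an admissible $P$. For $h=\mathbf 1_S+\sum_{i=1}^\ell c_i\mathbf 1_{z_i}$, we have

$$\gamma(Uh)(z_i)\ge-2+\lambda c_i-1=c_{i-1}.$$

Thus $\gamma PUh\ge h$ at every state except possibly $z_\ell$. As there is no loop, the inequality fails at $z_\ell$:

$$c_\ell>\gamma\langle Uh\rangle_{S'}\ge\gamma\langle U\mathbf 1_S\rangle_{S'}-1.$$

Now (8) and (9) give (b). ∎

## B A lower bound on the trace

Average $U$ over translations to obtain a signed measure on $\mathcal G$:

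$$\kappa\{z\}=\frac1{|\mathcal G|}\sum_{x\in\mathcal G}U(x,x+z).$$

Its mass at zero is the normalized trace of $U$ on $\mathcal G$. For every tiling $\tau$, applying (7) to the tiles gives

$$\kappa(\ker\tau)=\frac1{|\mathcal G|}\sum_{x\in\mathcal G}(U\mathbf 1_{x+\ker\tau})(x)\ge\sigma.\tag{10}$$

Call a signed measure $\nu$ on a finite vector space over $\mathbb F_q$ *tame* if its total mass is nonnegative and

$$\nu(\psi^{-1}Y)\le L|Y|^{1/p}$$

for every homomorphism $\psi$ into an abelian group of order at most $N$, and every subset $Y$ of that group. Images of tame measures under linear maps are tame.

**Lemma 2.** *The measure $\kappa$ is tame.*

*Proof.* Its total mass is $\langle U\mathbf 1_{\mathcal G}\rangle_{\mathcal G}\ge\sigma$. Let $Y$ be nonempty. The nonempty fibers $S'$ of $\psi$ have equal size, at least $|\mathcal G|/N$. For each of them, the set $S=S'+\psi^{-1}Y$ has at most $|Y||S'|$ elements. Finally, $\kappa(\psi^{-1}Y)$ is the average of $\langle U\mathbf 1_S\rangle_{S'}$ over these fibers, so Lemma 1(b) applies. ∎

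The next lemma shows that one stage of a tiling adds little mass at zero. It is the step that needs $p>2$.

**Lemma 3.** *If $\nu$ is tame on $\mathbb F_q^{D\times w}$ and $\mathcal L$ is a uniformly random line, then*

$$\mathbb E_{\mathcal L}\,\nu\{z:A_{\mathcal L}z=0\}\le\nu\{0\}+17L/q.$$

*Proof.* Let $C$ be uniform in $\mathbb F_q^{w\times D}$. We first show that every tame $\nu'$ on $\mathbb F_q^{d\times w}$, with $d\le D$, satisfies

$$\big|\mathbb E_C\,\nu'\{z:zC=0\}-\nu'\{0\}\big|\le8L/q.\tag{11}$$

Fix a nontrivial additive character $\chi:\mathbb F_q\to\{\pm1\}$, and put

$$\widehat{\nu'}(\xi)=\sum_z\nu'\{z\}\,\chi(\operatorname{tr}\xi^Tz).$$

The two sets on which $\chi(\operatorname{tr}\xi^Tz)$ equals $1$ and $-1$ have masses at most $L$, with a nonnegative sum. Both masses therefore lie in $[-L,L]$, and $|\widehat{\nu'}(\xi)|\le2L$.

For uniform $\xi\in\mathbb F_q^{d\times w}$ and $\zeta\in\mathbb F_q^{d\times D}$, orthogonality of characters gives

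$$\nu'\{0\}=\mathbb E_\xi\,\widehat{\nu'}(\xi),\qquad\mathbb E_C\,\nu'\{zC=0\}=\mathbb E_{\zeta,C}\,\widehat{\nu'}(\zeta C^T).$$

If $\zeta$ has rank $d$, then $\zeta C^T$ is uniform. The probability that it has smaller rank is at most $\sum_{i=0}^{d-1}q^{i-D}\le2/q$. This proves (11).

A $D\times D$ matrix is annihilated by $A_{\mathcal L}$ exactly when all its columns lie in $\mathcal L$. This happens for every line if the matrix is zero, for one line if it has rank one, and never otherwise. Writing $n_D\ge q^{D-1}$ for the number of lines, we get, for each $C$,

$$\mathbb E_{\mathcal L}\,\nu\{A_{\mathcal L}zC=0\}=\nu\{zC=0\}+\frac1{n_D}\,\nu\{\operatorname{rank}(zC)=1\}.$$

The map $z\mapsto zC$ takes values in a group of order $N$, which contains at most $q^{2D}$ matrices of rank one. By tameness, the last term is at most $Lq^{2D/p-D+1}$. This is at most $L/q$, because $D(1-2/p)\ge2$.

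Average over $C$, and apply (11) both to $\nu$ and to its images under the maps $A_{\mathcal L}$. The errors add up to $17L/q$. ∎

Choose the $n$ lines that define a tiling independently and uniformly. Apply Lemma 3 at each stage to the current image of $\kappa$, which is tame. Together with (10), this gives

$$\sigma\le\mathbb E_\tau\,\kappa(\ker\tau)\le\kappa\{0\}+17Ln/q.$$

By the choice of $q$,

$$\kappa\{0\}\ge\sigma/2.\tag{12}$$

## C From trace to rank

**Lemma 4.** *If $U$ has rank $r$, then $\kappa\{0\}\le9L(r/|\mathcal G|)^{1/3}$.*

*Proof.* Restrict $U$ to $\mathcal G\times\mathcal G$, and write $U(S',S)$ for the sum of its entries on $S'\times S$, with $S'$ nonempty. If $|S|\le|S'|$, Lemma 1(a) gives $U(S',S)\le L|S'|$. If $|S|>|S'|$, averaging this bound over the subsets of $S$ of size $|S'|$ gives $U(S',S)\le L|S|$. The row sums are nonnegative, so $U(S',S)\ge-U(S',\mathcal G\setminus S)$. Hence $|U(S',S)|\le L|\mathcal G|$ in all cases.

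It follows that $\sum_x|(U\xi)(x)|\le4L|\mathcal G|$ for every sign vector $\xi$. For uniformly random signs, Khintchine's inequality states that $\mathbb E|a^T\xi|\ge\|a\|_2/2$. The rows $U_x$ therefore satisfy

$$\sum_x\|U_x\|_2\le8L|\mathcal G|.$$

Let $\Pi$ be the orthogonal projection onto the row space, so that $\sum_x\Pi_{xx}\le r$. We have

$$U(x,x)=U_x^T\Pi\mathbf 1_x\le\|U_x\|_2\sqrt{\Pi_{xx}}.$$

Lemma 1(a) also gives $U(x,x)\le L$. Use this second bound at the states with $\Pi_{xx}>\delta$, of which there are at most $r/\delta$, and the first bound elsewhere. Then

$$\kappa\{0\}\le\frac{Lr}{\delta|\mathcal G|}+8L\sqrt\delta.$$

Taking $\delta=(r/|\mathcal G|)^{2/3}$ proves the lemma. ∎

*Proof of Proposition 1.* By (12), Lemma 4, the choice of $q$ and (5),

$$r\ge|\mathcal G|\Big(\frac\sigma{18L}\Big)^3\ge q^{d_n-3}\ge q^{\exp(n/D)}.\qquad∎$$
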